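# On a Short Proof of the Equivalence of Least Squares Sampling and Unbiased KernelSHAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pollmann and Staudacher proved that least squares sampling (LSS) and Unbiased KernelSHAP (UKS) are importance sampling estimators of one and the same linear formula for the Shapley value. Their proof, like the other derivations known to us, evaluates the second moment matrix of the Shapley kernel. We give a self-contained proof in which this matrix is never evaluated. The output of UKS is a payoff vector, and every payoff vector is the Shapley value of its own additive game. Writing out the Shapley value of that game yields the importance sampling formula, sample by sample. No entry or eigenvalue of the matrix is computed, no binomial sum is evaluated, and the least squares characterization of the Shapley value is not assumed.

**Keywords:** cooperative game theory; Shapley value; importance sampling; Unbiased KernelSHAP; additive games

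## 1. Introduction

KernelSHAP, due to Lundberg and Lee [1], approximates the Shapley value [2] by a regression on sampled coalitions. Covert and Lee [3] replaced its sampled regression matrix by the exact one and obtained Unbiased KernelSHAP (UKS). In cooperative game theory, the underlying regression goes back to Charnes et al. [4] and Ruiz et al. [5]. Benati et al. [6] estimated its explicit solution by a weighted average, a method now called least squares sampling (LSS).

The two algorithms look different, since LSS averages weighted coalition values while UKS solves a constrained linear system. The principal structural result of Pollmann and Staudacher [7] (Theorem 4) is that only their sampling distributions differ. Their proof passes through four propositions and three lemmas. It uses the explicit inverse of the regression matrix found by Fumagalli et al. [8], who had already written UKS as a weighted sum. Musco and Witter [9], Chen et al. [10], and Li et al. [11] provide another route to that sum. It avoids the explicit inverse, but still computes the matrix on the space of vectors with sum zero.

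Our objective is to remove the matrix computation altogether. The theorem is that of [7], and our contribution is its proof, which has two steps:

- Read off the coefficient of each coalition in the definition of the Shapley value.
- Apply the resulting formula to the additive game defined by the output of UKS.

Sections 2 and 3 fix the notation and define the algorithms. Section 4 contains the proof, credits the ideas behind it, and compares it with the earlier arguments. Section 5 concludes.

## 2. Preliminaries on the Shapley Value and Importance Sampling

### 2.1. Transferable Utility Games and the Shapley Value

Let $N=\{1,\dots,n\}$ with $n\ge 2$. A *game* is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For a coalition $S$, we write $s=|S|$ for its size and $\mathbf z(S)\in\{0,1\}^n$ for its indicator vector. We put
$$\mathcal C=\{S\subseteq N\mid 0<s<n\},\qquad P=I-\tfrac1n\mathbf 1\mathbf 1^\top ,$$
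where $\mathbf 1$ is the all-ones vector. Thus $P$ subtracts the mean from a vector, and $P\mathbf 1=\mathbf 0$.

The *Shapley value* $\phi_i(v)$ is the expected marginal contribution of player $i$ to the set of its predecessors in a uniformly random order of $N$:
$$\phi_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{s!\,(n-s-1)!}{n!}\,\big(v(S\cup\{i\})-v(S)\big).\tag{1}$$

A vector $\mathbf y\in\mathbb R^n$ defines the *additive game* $u_{\mathbf y}(S)=\mathbf z(S)^\top\mathbf y$. In this game every marginal contribution of player $i$ equals $y_i$, so
$$\boldsymbol\phi(u_{\mathbf y})=\mathbf y.\tag{2}$$

### 2.2. Importance Sampling for Linear Solution Concepts

Weights $\boldsymbol w(S)\in\mathbb R^n$ that do not depend on the game define a linear solution concept
$$\boldsymbol\alpha(v)=\frac{v(N)}n\mathbf 1+\sum_{S\in\mathcal C}\boldsymbol w(S)\,v(S).\tag{3}$$
Let $p$ be a positive probability mass function on $\mathcal C$, and draw $\mathcal S_1,\dots,\mathcal S_\tau$ independently from $p$, where $\tau\ge1$. The *importance sampling estimator* of (3) is
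$$\hat{\boldsymbol\alpha}^{\,p}=\frac{v(N)}n\mathbf 1+\frac1\tau\sum_{k=1}^\tau\frac{\boldsymbol w(\mathcal S_k)}{p(\mathcal S_k)}\,v(\mathcal S_k).\tag{4}$$
Its expectation is $\boldsymbol\alpha(v)$. This is the notion used in [7] (Theorem 4), where the term containing $v(N)$ is likewise evaluated exactly.

## 3. Two Least Squares Algorithms for Approximating Shapley Values

We use the definitions in [7] (Sections 5.2.1 and 5.2.5).

### 3.1. Least Squares Sampling (LSS)

From now on, $\boldsymbol w$ denotes the weights of Benati et al. [6]:
$$\boldsymbol w(S)=m(s)\,P\mathbf z(S),\qquad m(s)=\frac{1}{n-1}\binom{n-2}{s-1}^{-1}=\frac{(s-1)!\,(n-s-1)!}{(n-1)!}.\tag{5}$$
In coordinates, $w_i(S)=m(s)\,(\mathbb 1_{i\in S}-s/n)$. The LSS estimator is (4) with these weights and the distribution
$$p^{\mathrm{LSS}}(S)=\frac1{(n-1)\binom ns}.\tag{6}$$

### 3.2. Unbiased KernelSHAP (UKS)

UKS draws $\mathcal S_1,\dots,\mathcal S_\tau$ independently from $\mathcal C$, with probabilities proportional to the Shapley kernel
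$$\omega(S)=\frac{n-1}{\binom ns\,s\,(n-s)}=\frac{n-1}{n}\,m(s).$$
Hence $p^{\mathrm{UKS}}(S)=m(s)/c$ for a normalizing constant $c>0$, whose value we will not need. Definition (5) then reads
$$\boldsymbol w(S)=p^{\mathrm{UKS}}(S)\;cP\,\mathbf z(S).\tag{7}$$

The algorithm forms
$$A=\sum_{S\in\mathcal C}p^{\mathrm{UKS}}(S)\,\mathbf z(S)\mathbf z(S)^\top,\qquad \hat{\boldsymbol b}=\frac1\tau\sum_{k=1}^\tau\mathbf z(\mathcal S_k)\,v(\mathcal S_k)\tag{8}$$
and returns
$$\hat{\boldsymbol\phi}^{\mathrm{UKS}}=A^{-1}(\hat{\boldsymbol b}-\lambda\mathbf 1),\qquad \lambda=\frac{\mathbf 1^\top A^{-1}\hat{\boldsymbol b}-v(N)}{\mathbf 1^\top A^{-1}\mathbf 1}.\tag{9}$$
This is well defined because $A$ is positive definite: all its summands are positive semidefinite, and the singletons contribute a diagonal matrix with positive diagonal. The scalar $\lambda$ is exactly the one that makes the entries of the output sum to $v(N)$.

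## 4. Comparison of LSS and UKS

The ingredients of our argument have precedents. Proposition 1 is known [6], [8] (Theorem 4.4), and the identity in Proposition 2 is due to Fumagalli et al. [8] (Theorem 4.5). We prove both from the definitions.

Kultti and Salonen [12] related property (2) to best additive approximations of games. Fumagalli et al. [13] describe KernelSHAP as returning the Shapley value of a fitted additive game. The closest argument we know is that of Witter et al. [14] (Appendix B), who combine (2) with the optimality conditions of a sampled regression to identify a regression-adjusted estimator with Leverage SHAP. Uribarri and Matakos [15] (Proposition 5) reason similarly about deterministic rules. As far as we know, this device has not been used to eliminate the evaluation of $A$ from the analysis of UKS.

### 4.1. Algorithm Comparison

**Proposition 1.** *With the weights (5), every game $v$ satisfies*
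$$\boldsymbol\phi(v)=\frac{v(N)}n\mathbf 1+\sum_{S\in\mathcal C}\boldsymbol w(S)\,v(S).\tag{10}$$

**Proof.** The value of each coalition occurs exactly once in (1). The coefficient of $v(N)$ is $1/n$, and $v(\emptyset)=0$. For $S\in\mathcal C$, the coefficient of $v(S)$ is
$$\frac{(s-1)!\,(n-s)!}{n!}=m(s)\Big(1-\frac sn\Big)\quad\text{if } i\in S,\qquad -\frac{s!\,(n-s-1)!}{n!}=-m(s)\,\frac sn\quad\text{if } i\notin S.$$
In both cases it equals $w_i(S)$. □

**Proposition 2.** *For every game $v$ and every sample $\mathcal S_1,\dots,\mathcal S_\tau\in\mathcal C$,*
$$\hat{\boldsymbol\phi}^{\mathrm{UKS}}=\frac{v(N)}n\mathbf 1+\frac1\tau\sum_{k=1}^\tau\frac{\boldsymbol w(\mathcal S_k)}{p^{\mathrm{UKS}}(\mathcal S_k)}\,v(\mathcal S_k).$$

**Proof.** Put $\mathbf y=\hat{\boldsymbol\phi}^{\mathrm{UKS}}$. The additive game $u_{\mathbf y}$ has Shapley value $\mathbf y$ and satisfies $u_{\mathbf y}(N)=v(N)$. Therefore,
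$$\mathbf y-\frac{v(N)}n\mathbf 1\;=\;\sum_{S\in\mathcal C}\boldsymbol w(S)\,\mathbf z(S)^\top\mathbf y\;=\;cPA\mathbf y\;=\;cP\hat{\boldsymbol b}\;=\;\frac1\tau\sum_{k=1}^\tau\frac{\boldsymbol w(\mathcal S_k)}{p^{\mathrm{UKS}}(\mathcal S_k)}\,v(\mathcal S_k).\tag{11}$$
The first equality is (10) for $u_{\mathbf y}$. The second and fourth follow from (7) and the definitions (8). The third holds because $A\mathbf y=\hat{\boldsymbol b}-\lambda\mathbf 1$ and $P\mathbf 1=\mathbf 0$. □

**Theorem 1** ([7], Theorem 4)**.** *For every $n\ge2$, every game, and every sample size, LSS and UKS are importance sampling estimators of the same linear solution concept, the Shapley value in the form (10). They share the constant term $v(N)/n$ and the weights $\boldsymbol w$, and they differ only in whether coalitions are drawn from $p^{\mathrm{LSS}}$ or from $p^{\mathrm{UKS}}$.*

**Proof.** By Proposition 1, the solution concept (3) with the weights (5) is the Shapley value. Its estimator (4) is LSS for $p=p^{\mathrm{LSS}}$ by definition, and it is UKS for $p=p^{\mathrm{UKS}}$ by Proposition 2. □

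The proof is now complete. The following remarks recover the explicit formulas in the literature.

**Remark 1.** The coefficients in the proof of Proposition 1 equal $1/\big(s\binom ns\big)$ and $-1/\big((n-s)\binom ns\big)$, which are the weights in Equations (68) and (79) of [7]. If the normalizing constant is wanted, it is
$$c=\sum_{s=1}^{n-1}\binom ns m(s)=\sum_{s=1}^{n-1}\Big(\frac1s+\frac1{n-s}\Big)=2H_{n-1},$$
where $H_{n-1}$ is the harmonic number. Equation (7) then gives the multiplier $2H_{n-1}(\mathbb 1_{i\in S}-s/n)$ of [8].

**Remark 2.** The ratio $p^{\mathrm{LSS}}(S)/p^{\mathrm{UKS}}(S)$ is proportional to $s(n-s)$. For $n\ge4$, it takes different values at $s=1$ and $s=2$, so the distributions are distinct. For $n\in\{2,3\}$, it is constant, and the two algorithms coincide.

**Remark 3.** The theorem of Charnes et al. [4] follows from the same argument. Let $\mathbf y$ minimize $\sum_{S\in\mathcal C}p^{\mathrm{UKS}}(S)\big(v(S)-\mathbf z(S)^\top\mathbf y\big)^2$ subject to $\mathbf 1^\top\mathbf y=v(N)$. The Lagrange condition says that $A\mathbf y-\boldsymbol b$ is a multiple of $\mathbf 1$, where $\boldsymbol b=\sum_{S\in\mathcal C}p^{\mathrm{UKS}}(S)\,\mathbf z(S)\,v(S)$. The first three equalities of (11), with $\boldsymbol b$ in place of $\hat{\boldsymbol b}$, give $\mathbf y=\frac{v(N)}n\mathbf 1+cP\boldsymbol b$. By (7) and (10), this is $\boldsymbol\phi(v)$.

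### 4.2. Comparison with Earlier Proofs

Table 1 lists what each argument establishes about $A$, beyond the fact that (9) is well defined.

**Table 1.** Routes from the definition of UKS to its importance sampling form.

| Argument | What is computed about $A$ | Subsequent steps |
|---|---|---|
| Fumagalli et al. [8] | All entries of $A$ and $A^{-1}$ | Substitution into (9) |
| Pollmann and Staudacher [7] | All entries of $A^{-1}$, taken from [8] and simplified | Expansion of (9), with separate calculations for the constant term, $i\in S$, and $i\notin S$ |
| Projection route [9–11] | The restriction of $A$ to $\mathbf 1^\perp$, including its eigenvalue | Change of variables to $\mathbf 1^\perp$, identification with (9), and expansion |
| Section 4.1 | Nothing | Equation (11) |

The most economical evaluation of $A$ that we know is in Musco and Witter [9] (Lemma 3.3). In our notation, it has three steps:

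1. Use the symmetry between players to write $A=aI+\rho\mathbf 1\mathbf 1^\top$.
2. Express $a$ by counting, for each size, the coalitions that contain one given player and omit another.
3. Evaluate the resulting binomial sum to obtain $a=1/c$.

One could shorten the projection route by inserting this lemma directly into $A\mathbf y=\hat{\boldsymbol b}-\lambda\mathbf 1$. Even that shortened proof would still need (7), the elimination of $\lambda$, and Proposition 1 or an equivalent result to identify the target as the Shapley value. Our proof keeps only these shared ingredients and replaces the three steps by (2), which says that the expectation of a constant is that constant.

## 5. Summary and Conclusions

We proved the equivalence of LSS and UKS from the definitions, for every game and every realized sample. The proof uses one formula twice. Applied to the given game, (10) identifies the target of both algorithms. Applied to the additive game of the UKS output, it solves the linear system that defines UKS.

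The argument also shows why the equivalence holds. In $A\mathbf y=\hat{\boldsymbol b}-\lambda\mathbf 1$, the left side is a sum over all coalitions, whereas $\hat{\boldsymbol b}$ is a sum over the sample. The map $cP$ turns the former into the centered Shapley value of $u_{\mathbf y}$, turns the latter into an importance sampling average, and removes the multiplier.
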